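\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{A maximum principle for higher-order separable concave\\
variational problems on coarse quantum lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study infinite horizon $q$-variational problems of order $r\ge2$ whose
Lagrangian is a sum of concave $C^1$ functions of the state and of the
individual $q$-derivatives, strictly concave in the highest one and arbitrary
in time. For $q\ge2+\sqrt5$, the difference of two extremals with the same
initial data obeys a maximum principle, with constant $8$ in every order.
Hence, if a finite payoff is attainable and a coercive penalty forces
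convergence to a target, this convergence replaces the $r$ transversality
conditions. For the same $q$, symmetric $q$-difference expressions with
nonnegative coefficients and positive leading coefficient are limit point.
In the subclass of Lagrangians that involve only the state and the two highest
derivatives, the maximum principle holds if and only if
$\prod_{j=1}^{r-1}(1-q^{-j})\ge1/2$.
\end{abstract}

\begin{keyword}
quantum calculus
\sep infinite horizon problems
\sep transversality conditions
\sep discrete maximum principle
\sep limit-point case.

\smallskip

\MSC[2020] 39A13 \sep 49K05 \sep 39A70.
\end{keyword}

\end{frontmatter}


\section{Introduction}

In an infinite horizon problem, the conditions at infinity have to select the
optimal path among the solutions of the Euler--Lagrange equation. We ask when,
in a problem of higher order, one elementary condition is enough to do so.
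Fix $q>1$, a point $a$ of the lattice $\mathcal{Q}:=\{1,q,q^2,\ldots\}$, and
an integer $r\ge2$. With $\sigma(t):=qt$ and
$u_k[x]:=D_q^k[x\circ\sigma^{r-k}]$, the problem is
\begin{equation}
\label{problem}
\begin{gathered}
\mathcal{J}(x)=\int_a^{+\infty}
L\bigl(t,u_0[x](t),\ldots,u_r[x](t)\bigr)\,d_qt\longrightarrow\max,\\
D_q^k[x](a)=\alpha_k,\quad k=0,\ldots,r-1.
\end{gathered}
\end{equation}
Its Euler--Lagrange equation has order $2r$, so the initial data leave $r$
constants free. Martins and Torres \cite{MT}, improving on \cite{OCN}, derived
$r$ transversality conditions under uniform convergence hypotheses. Like the
conditions known for first-order and control problems
\cite{BDP,ES,Kamihigashi,Khlopin,Michel}, these are statements about the
momenta. In practice one would rather take the extremal that converges to the
steady state, or to the target being tracked.

For $r=1$ and a Lagrangian that is a sum of a concave function of $u_0$ and a
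strictly concave function of $u_1$, the classical maximum principle justifies
this: two extremals that start together cannot approach each other later.
(Maximum principle is meant here in the sense of elliptic equations.)
For differential equations of higher order the question is related to the
limit-point problem for positive coefficients, studied by Everitt
\cite{Everitt} and Devinatz \cite{Devinatz}. Kauffman \cite{Kauffman76} proved
that a nontrivial solution with zero initial data of such a fourth-order
equation is eventually bounded away from zero, provided the equation has a
nonoscillatory solution. He also found a sixth-order equation with positive
coefficients for which a nontrivial solution with zero initial data is square
integrable \cite{Kauffman77}. Thus, on the real line, positivity alone is not
enough.

We prove that on a sufficiently coarse $q$-lattice it is enough, in all orders
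at once.

\begin{definition}
We call $L$ \emph{separable} if
$L(t,u_0,\ldots,u_r)=\sum_{k=0}^{r}L_k(t,u_k)$, where each
$L_k(t,\cdot)\in C^1(\mathbb{R})$ is concave and $L_r(t,\cdot)$ is strictly
concave. A separable $L$ is \emph{three-term} if $L_k=0$ for $0<k<r-1$.
\end{definition}

Nothing is assumed about the dependence on $t$. For $r=2$ every separable
Lagrangian is three-term. Put $\Pi_k:=\prod_{j=1}^{k}(1-q^{-j})$, with
$\Pi_0=1$, and consider the hypotheses
\begin{itemize}
\item[(A)] $L$ is separable and $q\ge2+\sqrt5$;
\item[(B)] $L$ is three-term and $\Pi_{r-1}\ge1/2$.
\end{itemize}
Under either of them, any two extremals $x$, $\bar x$ with the same initial
data satisfy
\begin{equation}
\label{mp}
\max_{a\le t\le T}|x(t)-\bar x(t)|
\le 8\max_{T\le t\le q^{r-1}T}|x(t)-\bar x(t)|
\end{equation}
for all $T$ (Theorem~\ref{thm:mp}). In coercive tracking problems with finite
value, convergence to the target is therefore necessary and sufficient for an
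extremal to be optimal (Theorem~\ref{thm:one}). The inequality in (B) is sharp
for both conclusions (Theorem~\ref{thm:sharp}). For quadratic Lagrangians
satisfying (A) or (B) we obtain a limit-point theorem with no growth or
regularity condition on the coefficients (Theorem~\ref{thm:lp}). For separable
problems with $r=2$ we find, for every $q>1$, the critical exponent for the
rate at which two extremals can approach each other, and the exact range of
$q$ in which the limit-point theorem holds (Theorem~\ref{thm:two}). For general
separable Lagrangians with $r\ge3$ we do not determine the exact range of $q$
(Remark~\ref{rem:open}).

Section~\ref{sec:prelim} collects definitions and known facts. The lemmas of
\S\ref{sec:lemmas} deal with (A) by matchings in the hexagonal lattice and with
(B) by total positivity. They are applied to problem \eqref{problem} in
\S\ref{sec:mp} and to the limit-point problem in \S\ref{sec:lp}.


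\section{Preliminaries}
\label{sec:prelim}

Time variables always range over the points $t_m:=aq^m$, $m\ge0$. The Jackson
derivative and integral are (see \cite{Kac})
$$
D_q[f](t):=\frac{f(qt)-f(t)}{(q-1)t},
\qquad
\int_a^{t_N}f(t)\,d_qt:=(q-1)\sum_{m=0}^{N-1}t_mf(t_m).
$$
A path is \emph{admissible} if it satisfies the initial conditions in
\eqref{problem}. These conditions prescribe exactly the values
$x(t_0),\ldots,x(t_{r-1})$. We write
$\langle x\rangle(t):=(t,u_0[x](t),\ldots,u_r[x](t))$.

\begin{definition}[cf. \cite{Brock,MT}]
An admissible path $x_\ast$ is \emph{weakly maximal} if every admissible $x$
satisfies
$$
\liminf_{T\to+\infty}\int_a^T
\bigl(L\langle x\rangle(t)-L\langle x_\ast\rangle(t)\bigr)\,d_qt\le0 .
$$
\end{definition}

Given functions $f=(f_0,\ldots,f_r)$, put $P_1[f]:=f_r$ and
$P_{k+1}[f]:=f_{r-k}-q^{k-r}D_q[P_k[f]]$ for $1\le k\le r$, and let
$$
\mathcal{E}[f]:=P_{r+1}[f]=\sum_{k=0}^{r}(-1)^kq^{-k(k-1)/2}D_q^k[f_k].
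$$
Summing the integration by parts formulas of \cite[Lemma~3]{MT} gives, for
every $\eta$ with zero initial data,
\begin{equation}
\label{green}
\int_a^T\sum_{k=0}^{r}f_k\,u_k[\eta]\,d_qt
=\int_a^T\mathcal{E}[f]\,(\eta\circ\sigma^r)\,d_qt
+\sum_{k=1}^{r}P_k[f](T)\,D_q^{r-k}[\eta\circ\sigma^{k-1}](T).
\end{equation}
Take $f_k=(\partial L/\partial u_k)\langle x\rangle$. The Euler--Lagrange
equation is
\begin{equation}
\label{EL}
\mathcal{E}[f](t)=0,
\end{equation}
and $x$ is an \emph{extremal} if \eqref{EL} holds for all $t\ge a$. The
transversality conditions of \cite{MT} read
\begin{equation}
\label{TC}
\liminf_{T\to+\infty}P_k[f](T)\,D_q^{r-k}[x\circ\sigma^{k-1}](T)=0,
\qquad k=1,\ldots,r.
\end{equation}
By \eqref{green}, for $T>q^rt$ the derivative of
$\int_a^TL\langle x\rangle\,d_qt$ with respect to the single value $x(q^rt)$ is
$(q-1)t\,\mathcal{E}[f](t)$. In particular, every weakly maximal path is an
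extremal.

The next result goes back to Jacobi, and follows from Cramer's rule and the
Cauchy--Binet formula. It is a standard source of bounds that do not depend on
weights (compare \cite{Stewart}).

\begin{theorem}[cf. \cite{BT}]
\label{thm:jacobi}
Let $X$ be a real $n\times d$ matrix, $h\in\mathbb{R}^n$, and $W$ a nonnegative
diagonal matrix such that $X^{\top}WX$ is invertible. Then the solution $\xi$
of $X^{\top}W(X\xi-h)=0$ is a convex combination of the vectors $X_I^{-1}h_I$,
where $I$ runs over the sets of $d$ rows for which $X_I$ is invertible.
\end{theorem}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative. By
the Cauchy--Binet formula this property is preserved by products. The inverse
of a bidiagonal matrix with positive diagonal and nonpositive off-diagonal
entries is totally nonnegative. Indeed, it is a product of a positive diagonal
matrix and of matrices that differ from the identity in one nonnegative entry
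next to the diagonal.


\section{Main results}
\label{sec:mr}

Throughout this section $z:=1/q$. We identify a function $y$ with the sequence
$y_m:=y(t_m)$.


\subsection{Fundamental lemmas}
\label{sec:lemmas}

The \emph{table} of $y$ is the array $b_{m,k}=b_{m,k}(y)$, for $m\ge0$ and
$0\le k\le r$, defined by $b_{m,0}=y_m$ and
\begin{equation}
\label{table}
b_{m,k}-b_{m,k+1}-z^k\,b_{m+1,k}=0 .
\end{equation}
By induction, $b_{m,k}=((1-q)t_m)^kD_q^k[y](t_m)$. Hence
\begin{equation}
\label{ub}
u_k[y](t_n)=((1-q)t_n)^{-k}\,b_{n+r-k,k}.
\end{equation}
The entry $b_{m,k}$ is a linear combination of $y_m,\ldots,y_{m+k}$ in which
$y_m$ has coefficient $1$ and $y_{m+k}$ has a nonzero coefficient. Moreover,
\begin{equation}
\label{bbound}
|b_{m,k}|\le\prod_{i=0}^{k-1}(1+z^i)\cdot\max_{m\le j\le m+k}|y_j| .
\end{equation}

\begin{definition}
A \emph{system of weights} is an array $w_{m,k}\ge0$, for $m\ge0$ and
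$0\le k\le r$, with all $w_{m,r}>0$. A sequence $y$ is \emph{$w$-harmonic below
$N$} if $y_0=\cdots=y_{r-1}=0$ and
\begin{equation}
\label{harm}
\sum_{m,k}w_{m,k}\,b_{m,k}(y)\,b_{m,k}(\eta)=0
\quad\text{for all $\eta$ supported in $\{r,\ldots,N-1\}$.}
\end{equation}
\end{definition}

Only the terms with $m<N$ contribute to \eqref{harm}.

\begin{lemma}
\label{lem:red}
Let $L$ be separable, and let $x$, $\bar x$ be admissible paths that satisfy
\eqref{EL} whenever $q^rt<t_N$. Then $y=x-\bar x$ is $w$-harmonic below $N$ for
some system of weights. If $L$ is three-term, one can take $w_{m,k}=0$ for
$0<k<r-1$.
\end{lemma}

\begin{proof}
Let $f_k$ and $\bar f_k$ be the values of $\partial L/\partial u_k$ along $x$
and $\bar x$. The derivative of $L_k(t,\cdot)$ is nonincreasing, and strictly
decreasing if $k=r$. So we can write $f_k-\bar f_k=-p_k\,u_k[y]$ with
$p_k\ge0$ and $p_r>0$, and with $p_k=0$ if $L_k=0$. For $\eta$ as in
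\eqref{harm}, formula \eqref{green} gives
$\int_a^{+\infty}\sum_kp_k\,u_k[y]\,u_k[\eta]\,d_qt=0$. By \eqref{ub}, this is
\eqref{harm} with
\begin{equation}
\label{wp}
w_{n+r-k,k}=((q-1)t_n)^{1-2k}\,p_k(t_n),\qquad n\ge0,
\end{equation}
and with $w_{m,k}=0$ for $m+k<r$.
\end{proof}

We now draw the relations \eqref{table} as a planar graph $\Gamma$. Its black
vertices are the points $(m,k)\in\mathbb{Z}^2$, which stand for the entries.
Its white vertices are the points $(m,k+\frac12)$, which stand for the
relations. We call the second coordinate the height. The white vertex
$(m,k+\frac12)$ is joined by vertical segments to $(m,k)$ and $(m,k+1)$, and by
a \emph{slanted edge of level $k$} to $(m+1,k)$. Thus $\Gamma$ is the hexagonal
lattice. The face $F(m,k)$, said to be of level $k$, lies between the columns
$m$ and $m+1$ and between the slanted edges of levels $k$ and $k+1$. It has
three black vertices: $(m,k+1)$, $(m+1,k)$ and $(m+1,k+1)$.

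For an oriented walk $\gamma$ in $\Gamma$, let $\mathcal{A}(\gamma)$ be the sum
of the levels of the slanted edges traversed leftwards, minus the sum of the
levels of those traversed rightwards. The counterclockwise boundary of a face
has $\mathcal{A}=1$. Therefore, for a simple closed path, $\mathcal{A}$ is the
number of enclosed faces if the path is counterclockwise, and minus this number
otherwise. This is the area weighting familiar from lozenge tilings
\cite{Kenyon}.

Suppose that a path enters and leaves a black vertex $v$ by different edges.
Then one or two of the three faces at $v$ lie on its left, and we denote this
number by $\nu(v)$. For a given entering edge, one exit gives $\nu(v)=1$ and
the other gives $\nu(v)=2$.

\begin{lemma}[Counting corners]
\label{lem:corners}
\begin{enumerate}
\item If $\gamma$ is a simple closed counterclockwise path, then
$\sum\nu(v)\le3\mathcal{A}(\gamma)$, where the sum is over its black vertices.

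\item Let $\gamma$ be a simple path from $(N,k)$, $k\ge0$, to $(m,0)$, $m<N$.
Suppose that all its vertices after the first have nonnegative height and lie
to the left of column $N$. Then $2k+\sum\nu(v)\le3\mathcal{A}(\gamma)$, where
the sum is over its intermediate black vertices of positive height.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case the faces on the left of $\gamma$ are enclosed by it, and
each enclosed face has three black vertices. This proves item 1.

In the second case, continue $\gamma$ through
$$
(m,-\tfrac12),\ (m+1,-1),\ (m+1,-\tfrac12),\ \ldots,\ (N,-1),
$$
and then up column $N$ to $(N,k)$. The resulting closed path is simple. It is
counterclockwise, because it runs upwards along its rightmost segment. It
encloses $\mathcal{A}(\gamma)+N-m$ faces, among them the faces $F(j,-1)$ with
$m\le j<N$. So at most $\mathcal{A}(\gamma)$ enclosed faces have nonnegative
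level, and there are at most $3\mathcal{A}(\gamma)$ pairs formed by such a face
and one of its black vertices. The enclosed faces $F(N-1,i)$, $0\le i<k$, give
$2k$ pairs whose vertex is in column $N$. An intermediate black vertex $v$ of
positive height gives $\nu(v)$ further pairs, since the three faces at $v$ have
nonnegative level.
\end{proof}

Put $\tau:=(\sqrt5-1)/2$, so that
$$
\tau+\tau^2=1,\qquad \tau^{-3}=2+\sqrt5 .
$$
Let $\mathcal{B}_N:=\{(m,k):0\le m<N,\ 0\le k\le r\}$. We call
$H\subset\mathcal{B}_N$ \emph{regular} if $|H|=N$ and if zero is the only
sequence supported in $\{0,\ldots,N-1\}$ whose table vanishes on $H$.

\begin{lemma}[Bound for lacunary interpolation]
\label{lem:basic}
Let $z<\tau^3$ and let $H\subset\mathcal{B}_N$ be regular. If the table of $y$
vanishes on $H$, then
\begin{equation}
\label{basic}
|y_m|\le\sum_{k=0}^{r-1}\tau^{2k-2}\,|b_{N,k}|,\qquad 0\le m<N .
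\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of pivots.}
Consider the $Nr$ relations \eqref{table} with $0\le m<N$ and $0\le k<r$. We
regard them as a linear system for the $Nr$ unknowns $b_v$,
$v\in\mathcal{B}_N\setminus H$, with data $b_{N,0},\ldots,b_{N,r-1}$. A solution
with zero data is the table of a sequence supported in $\{0,\ldots,N-1\}$, so
the system is nonsingular. Hence there is a perfect matching, along edges of
$\Gamma$, between relations and unknowns. Choose a matching for which the
product of the absolute values of the matched coefficients is largest. (This
pivoting rule is taken from \cite{ON}.)

Form a directed graph whose vertices are the unknowns and the points $(N,k)$,
$0\le k<r$. Draw an arc $v'\to v$ whenever $v'\ne v$ occurs in the relation
matched with $v$. We regard the arc as a path of two edges in $\Gamma$, passing
through that relation. Solving each relation for its matched unknown gives
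\begin{equation}
\label{pivot}
b_v=\sum_{v'\to v}\pm z^{\mathcal{A}(v'\to v)}\,b_{v'} .
\end{equation}
Indeed, up to sign, a vertical edge carries the coefficient $1$ and a slanted
edge of level $k$ carries $z^k$. A slanted edge is traversed leftwards from its
black end and rightwards from its white end.

Simple directed paths and cycles are simple in $\Gamma$ as well, because
distinct unknowns are matched with distinct relations. Let $\gamma$ be a simple
directed cycle. Exchanging matched and unmatched edges along $\gamma$ gives
another perfect matching, and multiplies the product by
$z^{\mathcal{A}(\gamma)}$. By maximality $\mathcal{A}(\gamma)\ge0$. Thus every
simple directed cycle is counterclockwise and has $\mathcal{A}(\gamma)\ge1$.

\emph{Step 2: comparison with a Markov chain.}
We give each arc a probability. A point $(N,k)$ occurs in only one relation.
An unknown of height $0$ occurs in at most two, one of which is matched with
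it. So at most one arc leaves such a vertex, and we give that arc probability
$1$. An arc leaving any other vertex $v$ gets probability $\tau^{\nu(v)}$,
where $\nu(v)$ is computed with the matched edge of $v$ as the entering edge.
Every directed walk does enter $v$ by that edge. Since $\tau+\tau^2=1$, the
probabilities of the arcs leaving any vertex add up to at most $1$.

Let $\pi(\gamma)$ be the product of the probabilities along a directed walk
$\gamma$, and let $\delta:=z/\tau^3<1$. Lemma~\ref{lem:corners} yields
\begin{align}
z^{\mathcal{A}(\gamma)}&\le\delta\,\pi(\gamma)
&&\text{for every simple cycle,}\label{c1}\\
z^{\mathcal{A}(\gamma)}&\le\tau\,\pi(\gamma)
&&\text{for every simple cycle through a vertex of height $0$,}\label{c2}\\
z^{\mathcal{A}(\gamma)}&\le\tau^{2k}\,\pi(\gamma)
&&\text{for every simple path from $(N,k)$ to an unknown of height $0$.}
\label{c3}
\end{align}
In \eqref{c2} we used that a vertex of height $0$ contributes at least $1$ to
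$\sum\nu(v)$, while the arc leaving it has probability $1$.

\emph{Step 3: summation over walks.}
By successive erasure of loops, the arcs of a walk split into a simple path
with the same endpoints and a number of simple cycles. If the graph has $n_0$
vertices, a walk of length $n$ produces at least $n/n_0-1$ cycles. There are
finitely many simple paths, so by \eqref{c1} the sum of
$z^{\mathcal{A}(\gamma)}$ over all walks of length $n$ is $O(\delta^{n/n_0})$.
We may therefore iterate \eqref{pivot} indefinitely. If $(m,0)\in H$, then
$y_m=0$. Otherwise we obtain
$$
|y_m|\le\sum_{k=0}^{r-1}|b_{N,k}|
\sum_{\gamma:\,(N,k)\to(m,0)}z^{\mathcal{A}(\gamma)},
$$
where the inner sum is over all directed walks.

Consider the walks in the inner sum that visit $(m,0)$ exactly $j+1$ times.
For each of them, exactly $j$ of the erased cycles pass through $(m,0)$. Hence
$z^{\mathcal{A}(\gamma)}\le\tau^{2k+j}\pi(\gamma)$ by
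\eqref{c1}--\eqref{c3}. None of these walks is a proper initial segment of
another, so their probabilities add up to at most $1$. The inner sum is thus at
most $\tau^{2k}/(1-\tau)=\tau^{2k-2}$.
\end{proof}

The preceding proof ignores all signs. For three-term Lagrangians the signs can
be controlled, and this leads to the exact threshold.

\begin{lemma}[Sign lemma]
\label{lem:sign}
Let $y$ be $w$-harmonic below $N$, where $w_{m,k}=0$ for $0<k<r-1$. Then, for
each $M<N$, the numbers $b_{M,0},\ldots,b_{M,r}$ are neither all positive nor
all negative.
\end{lemma}

\begin{proof}
Suppose that they all have the same strict sign. We work with vectors indexed
by $0,\ldots,M$. Put $b^k:=(b_{m,k})_m$ and
$W_k:=\operatorname{diag}(w_{m,k})_m$. Let $S$ be the matrix with ones just
above the diagonal and zeros elsewhere, and let $V_k:=I-z^kS$. By
\eqref{table},
$$
b^{k+1}=\Theta_kV_kb^k,\qquad
\Theta_k:=\operatorname{diag}\bigl(1,\ldots,1,b_{M,k+1}/b_{M,k}\bigr),
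$$
and $\Theta_k$ has positive diagonal. If $\eta$ is supported in
$\{r,\ldots,M\}$, its table vanishes for $m>M$ and satisfies the same recursion
without the factors $\Theta_k$. Define
$$
J:=W_{r-1}+V_{r-1}^{\top}W_r\Theta_{r-1}V_{r-1},
\qquad
h:=V_0^{\top}\cdots V_{r-2}^{\top}\,J\,b^{r-1}.
$$
Then \eqref{harm} gives $h_m=-w_{m,0}\,y_m$ for $r\le m\le M$. As $y_m=0$ for
$m<r$, we have $h_my_m\le0$ for all $m\le M$.

The matrix $J$ is symmetric, positive definite and tridiagonal, with
nonpositive off-diagonal entries. Hence $J=R^{\top}R$, where $R$ is upper
bidiagonal with positive diagonal and nonpositive off-diagonal entries. It
follows that $b^0=Gh$ with $G=UU'$, where
$$
U:=V_0^{-1}\Theta_0^{-1}\cdots V_{r-2}^{-1}\Theta_{r-2}^{-1}R^{-1},
\qquad
U':=(R^{\top})^{-1}(V_{r-2}^{\top})^{-1}\cdots(V_0^{\top})^{-1}.
$$
Both $U$ and $U'$ are triangular and totally nonnegative, with positive
diagonal. By the Cauchy--Binet formula, every principal minor of $G$ satisfies
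$\det G_{EE}\ge\det U_{EE}\det U'_{EE}>0$.

We finish with the sign reversal argument of \cite{FP}. Since $y_M\ne0$, the
support $E$ of $h$ is nonempty. The inequalities $h_my_m\le0$ give
$(G_{EE}+\Delta)h_E=0$ for some nonnegative diagonal matrix $\Delta$. But the
expansion in principal minors shows that $\det(G_{EE}+\Delta)>0$, a
contradiction.
\end{proof}

Write $\beta_m:=(b_{m,0},\ldots,b_{m,r-1})\in\mathbb{R}^r$. For
$\xi=(\xi_0,\ldots,\xi_{r-1})$ and $0\le j\le r$ define
$$
e_j(\xi):=\sum_{i=0}^{j-1}z^i\xi_i,
\qquad
(A_j\xi)_k:=e_j(\xi)-e_k(\xi),\quad 0\le k<r .
$$
Summing \eqref{table} gives
\begin{equation}
\label{extrap}
b_{m,k}=y_m-e_k(\beta_{m+1}),\qquad 0\le k\le r .
\end{equation}
Thus $e_j(\beta_{m+1})$ is the value obtained at $t_m$ by polynomial
extrapolation from the next $j$ points. Under the hypotheses of
Lemma~\ref{lem:sign}, $y_m$ is a convex combination of these $r+1$ values, and
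hence
\begin{equation}
\label{conv}
\beta_m=B_m\beta_{m+1}
\quad\text{with}\quad
B_m\in\operatorname{conv}\{A_0,\ldots,A_r\},\qquad m<N .
\end{equation}

\begin{lemma}[Stability of extrapolation]
\label{lem:norm}
Let $c_k:=z^k/\Pi_k$ and $\|\xi\|:=\sum_{k=0}^{r-1}c_k|\xi_k|$.
\begin{enumerate}
\item If $\Pi_{r-1}\ge1/2$, then $\|A_j\xi\|\le\|\xi\|$ for all $\xi$ and
$0\le j\le r$.

\item If $\Pi_{r-1}<1/2$, then $A_r^{n-1}A_0$ has spectral radius greater than
$1$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $c_0=1$ and $c_k=1/\Pi_k-1/\Pi_{k-1}$ for $k\ge1$. Hence
$c_0+\cdots+c_i=1/\Pi_i$. If $i<j$, column $i$ of $A_j$ has the entry $z^i$ in
the rows $k\le i$ and zeros elsewhere. Its norm is $z^i/\Pi_i=c_i$. If
$i\ge j$, it has the entry $-z^i$ in the rows $k>i$ and zeros elsewhere. Its
norm is then
$$
z^i\left(\frac1{\Pi_{r-1}}-\frac1{\Pi_i}\right)
=c_i\left(\frac{\Pi_i}{\Pi_{r-1}}-1\right)
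\le c_i\left(\frac1{\Pi_{r-1}}-1\right).
$$
This proves item 1.

The matrix $A_r$ is triangular, with eigenvalues $1,z,\ldots,z^{r-1}$. It fixes
$\xi^0:=(1,0,\ldots,0)$, and the computation above shows that
$c^{\top}A_r=c^{\top}$. Therefore $A_r^{n-1}A_0\to\xi^0c^{\top}A_0$. As
$A_0\xi^0=(0,-1,\ldots,-1)$, the limit has the eigenvalue
$c^{\top}A_0\xi^0=1-1/\Pi_{r-1}$. This is less than $-1$ when $\Pi_{r-1}<1/2$.
\end{proof}

The last lemma turns an unstable product into a variational problem. As in the
example of \cite{Kauffman77}, the coefficients grow like high powers of $t$.
Here they are also modulated periodically in $\log t$.

\begin{lemma}
\label{lem:real}
Let $n\ge1$ and $\kappa>0$, and suppose that $A_r^{n-1}A_0$ has spectral radius
greater than $q^{\kappa n}$. Then there are functions $p_0\ge1$ and $p_r>0$
such that
\begin{equation}
\label{twoterm}
L=-\tfrac12\bigl(p_0(t)u_0^2+p_r(t)u_r^2\bigr)
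\end{equation}
has an extremal $y\not\equiv0$ with zero initial data and
$y(t)=O(t^{-\kappa})$.
\end{lemma}

\begin{proof}
Choose an $n$-periodic sequence $\theta_m\in(0,1)$ and put
$B_m:=(1-\theta_m)A_0+\theta_mA_r$. We take $\theta_{n-1}$ so close to $0$, and
$\theta_0,\ldots,\theta_{n-2}$ so close to $1$, that $B_0\cdots B_{n-1}$ has
spectral radius greater than $q^{\kappa n}$. For $K>q$ let
$w_{m,0}:=K^m(1-\theta_m)$ and $w_{m,r}:=K^m\theta_m$, and let the other weights
be zero. Write $b_{m,r}=\sum_{i=0}^rd_iy_{m+i}$, where $d_0=1$ and $d_r\ne0$.
Then \eqref{harm} holds for all $N$ if and only if
\begin{equation}
\label{rec}
(1-\theta_m)y_m+\sum_{i=0}^{r}d_iK^{-i}\theta_{m-i}\,b_{m-i,r}=0,
\qquad m\ge r .
\end{equation}
This $n$-periodic recurrence determines $y_{m+r}$ from the state
$(y_{m-r},\ldots,y_{m+r-1})\in\mathbb{R}^{2r}$. Its period matrix depends
continuously on $1/K$, also at $1/K=0$.

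At $1/K=0$ the subspace $y_m=\cdots=y_{m+r-1}=0$ is invariant, and each step
acts on it as a nilpotent shift. This accounts for $r$ zero eigenvalues. On the
quotient we use the coordinates $\beta_m$. By \eqref{extrap}, the recurrence
says $y_m=\theta_me_r(\beta_{m+1})$, that is, $\beta_m=B_m\beta_{m+1}$. So on
the quotient the period matrix is similar to $(B_0\cdots B_{n-1})^{-1}$. In
total, at least $r+1$ eigenvalues have modulus less than $q^{-\kappa n}$.

The same is true for a large finite $K$. The real solutions of \eqref{rec} that
are $O(q^{-\kappa m})$ then form a space of dimension at least $r+1$. Some
nonzero member of it satisfies $y_0=\cdots=y_{r-1}=0$. Define $p_0$ and $p_r$
by \eqref{wp}. By \eqref{green} and \eqref{ub}, this solution is an extremal of
\eqref{twoterm}. Since $K>q$, multiplying $L$ by a constant makes $p_0\ge1$.
\end{proof}


\subsection{The maximum principle and the condition at infinity}
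\label{sec:mp}

\begin{theorem}[Maximum principle]
\label{thm:mp}
Assume \textup{(A)} or \textup{(B)}, and let $T\ge a$. If the admissible paths
$x$ and $\bar x$ satisfy \eqref{EL} whenever $q^rt<T$, then \eqref{mp} holds.
In particular, two admissible extremals whose difference tends to zero are
equal.
\end{theorem}

\begin{proof}
Let $T=t_N$ and $y=x-\bar x$, and put $\mu:=\max_{N\le m<N+r}|y_m|$. We must
show that $|y_m|\le8\mu$ for $m<N$, and we may assume $N>r$. By
Lemma~\ref{lem:red}, $y$ is $w$-harmonic below $N$.

Assume (A), and suppose first that $z<\tau^3$. Keep all values of $y$ fixed
except $y_r,\ldots,y_{N-1}$. Then \eqref{harm} consists of the weighted normal
equations of the overdetermined system
$$
b_{m,k}(y)=0,\qquad (m,k)\in\mathcal{B}_N .
$$
The normal matrix is invertible, since the rows $(m,r)$ with $r\le m<N$ have
positive weights and form a unit triangular matrix. By
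Theorem~\ref{thm:jacobi}, $y$ is a convex combination of sequences with the
same fixed values, each of which solves a nonsingular subsystem of $N-r$ rows.
These rows, together with the points $(m,0)$, $0\le m<r$, form a regular set.
Lemma~\ref{lem:basic} applies to each of the sequences, and they all have the
same $\beta_N$. So $y$ satisfies \eqref{basic}. As $z<1/4$, we have
$\prod_{i\ge0}(1+z^i)\le2e^{1/3}<3$, and \eqref{bbound} gives
$$
|y_m|\le\tau^{-2}\Bigl(1+3\sum_{k\ge1}\tau^{2k}\Bigr)\mu
=\tau^{-2}(1+3\tau)\mu\le8\mu .
$$
For given weights and given fixed values, the solution of the normal equations
is continuous in $z$. The bound therefore holds for $z=\tau^3$ too.

Assume (B). By \eqref{conv} and Lemma~\ref{lem:norm},
$|y_m|\le\|\beta_m\|\le\|\beta_N\|$. We have $\sum_{k<r}c_k=1/\Pi_{r-1}\le2$
and $\prod_{i=0}^{r-2}(1+z^i)\le2/\Pi_{r-1}\le4$. Hence $\|\beta_N\|\le8\mu$ by
\eqref{bbound}.
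\end{proof}

\begin{definition}
We call \eqref{problem} a \emph{tracking problem} with target $g$ if some
admissible path has $\mathcal{J}>-\infty$ and
$$
L(t,u_0,\ldots,u_r)\le-\frac1t\,\omega\bigl(|u_0-g(q^rt)|\bigr)
$$
for all arguments. Here $\omega:[0,+\infty)\to[0,+\infty)$ is nondecreasing,
unbounded, and positive on $(0,+\infty)$.
\end{definition}

\begin{theorem}[One condition at infinity]
\label{thm:one}
Let \eqref{problem} be a tracking problem with target $g$, and assume
\textup{(A)} or \textup{(B)}. Then there is exactly one weakly maximal path
$x_\ast$. An admissible path $x$ equals $x_\ast$ if and only if it is an
extremal and
\begin{equation}
\label{one}
\lim_{t\to+\infty}\bigl(x(t)-g(t)\bigr)=0 .
\end{equation}
Moreover, let $T\ge q^ra$, and let $x_T$ maximize
$\int_a^TL\langle x\rangle\,d_qt$ among the admissible paths that equal $g$ from
$T$ on. Then
$$
\sup_{t\ge a}|x_T(t)-x_\ast(t)|\le8\sup_{t\ge T}|x_\ast(t)-g(t)| .
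$$
\end{theorem}

\begin{proof}
Since $L\le0$, the functional $\mathcal{J}$ is a decreasing limit of continuous
functions of finitely many values of $x$. So it is upper semicontinuous for
pointwise convergence. Also,
$$
(q-1)\sum_{m\ge r}\omega\bigl(|x(t_m)-g(t_m)|\bigr)\le-\mathcal{J}(x).
$$
Thus the sets of admissible paths with $\mathcal{J}\ge-c$ are compact, and all
their members satisfy \eqref{one}. It follows that $\mathcal{J}$ attains a
finite maximum, and that the weakly maximal paths are exactly the maximizers.
Each of them is an extremal satisfying \eqref{one}. By Theorem~\ref{thm:mp},
there is at most one admissible extremal with this property.

The path $x_T$ exists by the same coercivity, and it satisfies \eqref{EL}
whenever $q^rt<T$. The last assertion follows from Theorem~\ref{thm:mp},
applied to $x_T$ and $x_\ast$.
\end{proof}

\begin{theorem}[Sharpness]
\label{thm:sharp}
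Suppose that $\Pi_{r-1}<1/2$. Then there is a three-term Lagrangian of the form
\eqref{twoterm} with the following properties, for any initial data.
Problem \eqref{problem} is a tracking problem with target $0$. Infinitely many
admissible extremals tend to $0$, and only one of them is weakly maximal. In
particular, \eqref{mp} fails with any constant in place of $8$.
\end{theorem}

\begin{proof}
By item 2 of Lemma~\ref{lem:norm}, Lemma~\ref{lem:real} applies with some $n$
and some $\kappa>0$. Let $L$ and $y$ be given by that lemma. We have a tracking
problem, because $p_0\ge1$, $t\ge1$, and finitely supported paths have finite
payoff. The existence argument in the proof of Theorem~\ref{thm:one} is valid
for every $q>1$. It gives a weakly maximal path $x_\ast$ that tends to $0$, and
this path is unique by strict concavity. As \eqref{EL} is linear, all the paths
$x_\ast+cy$, $c\in\mathbb{R}$, are admissible extremals that tend to $0$.
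\end{proof}

\begin{remark}
For the extremal $y$ just used, \eqref{green} shows that the $r$ products in
\eqref{TC} add up to $2\int_a^TL\langle y\rangle\,d_qt$. This is eventually less
than a negative constant, so $y$ violates \eqref{TC}. Thus, when
$\Pi_{r-1}<1/2$, the conditions of \cite{MT} can exclude extremals that
\eqref{one} does not exclude.
\end{remark}


\subsection{The limit-point case and problems of order two}
\label{sec:lp}

Given functions $p_0,\ldots,p_{r-1}\ge0$ and $p_r>0$, consider the expression
of order $2r$
\begin{equation}
\label{ell}
\ell[y]:=\sum_{k=0}^{r}(-1)^kq^{-k(k-1)/2}
D_q^k\Bigl[p_k\,D_q^k[y\circ\sigma^{r-k}]\Bigr].
\end{equation}
Let $y$ run over the finitely supported functions with zero initial data. By
\eqref{green}, the map $y\circ\sigma^r\mapsto\ell[y]$ is a densely defined
nonnegative symmetric operator in $L^2(d_qt)$. We say that $\ell$ is
\emph{limit point} if this operator is essentially self-adjoint, so that no
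boundary condition is needed at infinity. A nonnegative symmetric operator is
essentially self-adjoint if and only if $-1$ is not an eigenvalue of its
adjoint \cite[Theorem~X.26]{RS}. Hence $\ell$ is limit point if and only if
\begin{equation}
\label{def}
\ell[y]+y\circ\sigma^r=0
\end{equation}
has no nontrivial square integrable solution with zero initial data. It is
enough to consider real solutions.

\begin{theorem}
\label{thm:lp}
If $q\ge2+\sqrt5$, then every expression \eqref{ell} with
$p_0,\ldots,p_{r-1}\ge0$ and $p_r>0$ is limit point. The same conclusion holds
if $\Pi_{r-1}\ge1/2$ and, in addition, $p_k=0$ for $0<k<r-1$.
\end{theorem}

\begin{proof}
Equation \eqref{def} is the Euler--Lagrange equation of the separable
Lagrangian $-\frac12(u_0^2+\sum_kp_ku_k^2)$. A square integrable function
satisfies $\sum t_my_m^2<+\infty$, so it tends to zero. Apply
Theorem~\ref{thm:mp} to $y$ and the zero extremal.
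\end{proof}

For $r=2$ we can treat every $q>1$. Put
$$
s_j:=q^{-1}+\cdots+q^{-j},
\qquad
\kappa(q):=\sup_{j\ge1}\frac{\log_qs_j}{j+1}.
$$
Since $s_j$ increases to $1/(q-1)$, we have $\kappa(q)=0$ for $q\ge2$ and
$0<\kappa(q)<+\infty$ for $q<2$.

\begin{theorem}
\label{thm:two}
Let $r=2$ and $q>1$.
\begin{enumerate}
\item If $L$ is separable and $y$ is the difference of two distinct admissible
extremals, then
$$
\liminf_{T\to+\infty}T^{\kappa(q)}\bigl(|y(T)|+|y(qT)|\bigr)>0 .
$$

\item If $0<\kappa<\kappa(q)$, then for some Lagrangian \eqref{twoterm} with
$p_0\ge1$ such a difference is $O(t^{-\kappa})$.

\item All expressions \eqref{ell} with $p_0,p_1\ge0$ and $p_2>0$ are limit
point if and only if $q\ge q_\ast$. Here $q_\ast=1.333\ldots$ is the root in
$(1,+\infty)$ of $q^{13}=(1+q+q^2+q^3)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $r=2$ we have
$$
A_0\xi=\xi_0\,(0,-1),\qquad A_1\xi=\xi_0\,(1,0),\qquad
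A_2\xi=(\xi_0+z\xi_1,\,z\xi_1).
$$
The powers of $A_2$ are bounded. With $s_0:=0$, they satisfy
$A_2^j(1,0)=(1,0)$ and $A_2^j(0,-1)=(-s_j,-z^j)$. Any product of these matrices
consists of a power of $A_2$, applied first, followed by blocks $A_2^jA_0$ or
$A_2^jA_1$ with $j\ge0$. The blocks are uniformly bounded. Each block depends
only on the first coordinate of its argument, and multiplies that coordinate by
$-s_j$ or by $1$. Both factors have modulus at most $q^{\kappa(q)(j+1)}$.
Hence every product of $n$ matrices has norm at most $Cq^{\kappa(q)n}$, where
$C$ depends only on $q$. The same bound holds for products of convex
combinations. By Lemma~\ref{lem:red} and \eqref{conv},
$$
\|\beta_m\|\le Cq^{\kappa(q)(N-m)}\|\beta_N\|\qquad\text{for all } m<N .
$$
Choosing $m$ with $\beta_m\ne0$ proves item 1.

The matrix $A_2^jA_0$ has the eigenvalue $-s_j$. If $\kappa<\kappa(q)$, then
$s_j>q^{\kappa(j+1)}$ for some $j$, and Lemma~\ref{lem:real} gives item 2.

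If $\kappa(q)\le1/2$, item 1 shows that $\sum t_my_m^2=+\infty$ for every
nontrivial solution of \eqref{def} with zero initial data. If $\kappa(q)>1/2$,
item 2 gives a square integrable one, for the coefficients $p_0-1$, $0$, $p_2$.
It remains to decide when $\kappa(q)\le1/2$, that is, when
$s_j\le q^{(j+1)/2}$ for all $j$. The left side decreases with $q$ and the right
side increases. At $q=1.333$ the values, rounded to four decimals, are
$$
\begin{array}{c|cccccc}
j&1&2&3&4&5&6\\ \hline
s_j&0.7502&1.3130&1.7352&2.0519&2.2895&2.4677\\
q^{(j+1)/2}&1.3330&1.5390&1.7769&2.0515&2.3686&2.7347
\end{array}
$$
and $s_j<3.01<q^4$ for $j\ge7$. So at $q=1.333$ the inequality fails only for
$j=4$. At $q=4/3$ it holds for $j=4$ as well, since $s_4<2.051<q^{5/2}$. The
threshold is therefore the root of $s_4=q^{5/2}$, which is $q_\ast$.
\end{proof}

\begin{remark}
Separability cannot be dropped from Theorem~\ref{thm:mp}, whatever $q$ is. The
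functional
$$
-\sum_{m\ge0}8^m\bigl(x(t_{m+r})-\tfrac12x(t_{m+r-1})\bigr)^2
$$
has the form \eqref{problem}, with a concave quadratic $L$. The path with zero
initial data and $x(t_{m+r})-\frac12x(t_{m+r-1})=4^{-m}$ is a nonzero extremal
that tends to zero.
\end{remark}

\begin{remark}
\label{rem:open}
The inequality $\Pi_{r-1}\ge1/2$ means $q\ge q_r$, where $q_2=2$,
$q_3\approx2.481$, $q_4\approx2.625$, and $q_r$ increases to a limit close to
$2.698$. For $r=1$ the product is empty and imposes no restriction, in
agreement with the classical maximum principle. For the whole class of
separable Lagrangians, \eqref{mp} holds if $q\ge2+\sqrt5\approx4.236$ and fails
if $q<q_r$. When $r=2$ the exact threshold is $2$. When $r\ge3$ the range
$q_r\le q<2+\sqrt5$ is settled here only for three-term Lagrangians.

The theorem of \cite{MT} allows general Lagrangians and gives $r$ necessary
conditions at infinity. For tracking problems satisfying (A) or (B),
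Theorem~\ref{thm:one} replaces them by the single condition \eqref{one}, which
is both necessary and sufficient and involves no momenta.
\end{remark}


\small

\begin{thebibliography}{99}

\bibitem{BT}
A. Ben-Tal, M. Teboulle,
A geometric property of the least squares solution of linear equations,
Linear Algebra Appl. 139 (1990) 165--170.

\bibitem{BDP}
S. Bosi, D. Desmarchelier, N.-S. Pham,
A note on first-order and transversality conditions in infinite-horizon
continuous-time optimal control models, arXiv:2603.26256.

\bibitem{Brock}
W. A. Brock,
On existence of weakly maximal programmes in a multi-sector economy,
Rev. Econom. Stud. 37 (1970) 275--280.

\bibitem{Devinatz}
A. Devinatz,
Positive definite fourth order differential operators,
J. London Math. Soc. (2) 6 (1973) 412--416.

\bibitem{ES}
I. Ekeland, J. A. Scheinkman,
Transversality conditions for some infinite horizon discrete time optimization
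problems, Math. Oper. Res. 11 (1986) 216--229.

\bibitem{Everitt}
W. N. Everitt,
Some positive definite differential operators,
J. London Math. Soc. 43 (1968) 465--473.

\bibitem{FP}
M. Fiedler, V. Pt\'ak,
On matrices with non-positive off-diagonal elements and positive principal
minors, Czechoslovak Math. J. 12 (1962) 382--400.

\bibitem{Kac}
V. Kac, P. Cheung,
Quantum Calculus, Springer, New York, 2002.

\bibitem{Kamihigashi}
T. Kamihigashi,
Necessity of transversality conditions for infinite horizon problems,
Econometrica 69 (2001) 995--1012.

\bibitem{Kauffman76}
R. M. Kauffman,
Disconjugacy and the limit-point condition for fourth-order operators,
Proc. Roy. Soc. Edinburgh Sect. A (1976).

\bibitem{Kauffman77}
R. M. Kauffman,
On the limit-$n$ classification of ordinary differential operators with
positive coefficients, Proc. London Math. Soc. (3) 35 (1977) 496--526.

\bibitem{Kenyon}
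R. Kenyon,
Lectures on dimers, arXiv:0910.3129.

\bibitem{Khlopin}
D. V. Khlopin,
Necessary conditions in infinite-horizon control problem that need no
asymptotic assumptions, arXiv:1910.12092.

\bibitem{MT}
N. Martins, D. F. M. Torres,
Higher-order infinite horizon variational problems in discrete quantum
calculus, Comput. Math. Appl. 64 (2012) 2166--2175.

\bibitem{Michel}
P. Michel,
Some clarifications on the transversality condition,
Econometrica 58 (1990) 705--723.

\bibitem{OCN}
R. Okumura, D. Cai, T. G. Nitta,
Transversality conditions for infinite horizon optimality: higher order
differential problems, Nonlinear Anal. 71 (2009) e1980--e1984.

\bibitem{ON}
M. Olschowka, A. Neumaier,
A new pivoting strategy for Gaussian elimination,
Linear Algebra Appl. 240 (1996) 131--151.

\bibitem{RS}
M. Reed, B. Simon,
Methods of Modern Mathematical Physics II: Fourier Analysis, Self-Adjointness,
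Academic Press, New York, 1975.

\bibitem{Stewart}
G. W. Stewart,
On scaled projections and pseudoinverses,
Linear Algebra Appl. 112 (1989) 189--193.

\end{thebibliography}

\end{document}
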